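# Shape invariant mixtures with weak markers: a multifractal formula for the local minimax exponent under a separation condition

Claude

*Autonomous unpublished manuscript*

Abbreviated title: Shape invariant mixtures with weak markers

**Abstract**

We study a mixture of location-scale copies of one unknown smooth density. The mixing probabilities are supplied by genetic markers, whose information in $n$ observations amounts to only $m$ genotyped individuals. We assume a unique widest component, light tails, a separation condition on the location-scale maps, and a nondegeneracy condition on the shape. Separation is automatic for two components. Nondegeneracy is proved for normal shapes when the narrowest component is unique.

Apart from one boundary case, we find the local minimax rate for the location and scale parameters. In one explicit region it is $n^{-1/2}$, even without markers. In a second it is $m^{-1/2}$. In between it is $\min(m^{-1/2},n^{-\gamma})$, up to an arbitrarily small error in $\gamma$. The exponent $\gamma$ is given by a multifractal spectrum, although the densities are smooth.

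MSC subject classification: Primary 62G05, 62C20; secondary 28A80, 62P10.

Keywords: identifiability, minimax lower bound, mixture model, self-similar set, semiparametric model, shape invariance.

## 1 Introduction

In the genetic analysis of a quantitative trait, the genotype at the locus of interest is not observed. Markers give each individual a known probability of carrying each genotype, so the trait follows a mixture with known proportions. San Cristobal-Gaudy and Gijbels proposed to model the components as location-scale copies of one unknown density. Their estimator of the location and scale parameters converges at the rate $n^{-1/2}$. It uses only the individuals whose genotype is certain, and these are assumed to be the great majority. They leave the use of the other observations open, and they suggest an extension to more than two components.

We ask how far the assumption on the markers can be weakened. If only $m$ of the $n$ individuals are genotyped, these give the rate $m^{-1/2}$. The others give information about the pooled density alone. Since the shape is unknown, it is not clear that this helps.

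Earlier work does not settle the question. For informative markers, Ma and Wang (2012) treat efficient estimation of unrestricted components, while Zou, Fine and Yandell (2002) and Li, Liu and Qin (2017) link the components by an exponential tilt. Without markers, Bordes, Mottelet and Vandekerkhove (2006), Hunter, Wang and Hettmansperger (2007) and Butucea and Vandekerkhove (2014) estimate location mixtures by assuming a symmetric shape. See Xiang, Yao and Yang (2019) for a survey. We know of no earlier minimax result for weak markers and a shape that is only assumed to be smooth with light tails.

The answer comes from the following mechanism. To imitate a small change of the parameters by a change of shape, one adds a correction to the widest component. This correction reappears, contracted, in each of the other components, where it must be corrected in turn. The corrections accumulate on a self-similar set. The rate is determined by how many of them become too rough to be allowed.

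For example, take three normal components with proportions $16:4:1$, standard deviations in the ratios $4:2:1$, and means in general position. If the shape is only known to have three derivatives and light tails, the local minimax exponent without markers is

$$\gamma=\frac{2}{7-\log_2\frac{1+\sqrt5}{2}}\approx0.317 .$$

Several of our tools are classical. The series of corrections is a self-similar function in the sense of Jaffard (1997), and the spectrum that appears is that of Cawley and Mauldin (1992). Solving a functional equation by iteration towards and away from a fixed point is standard (Kuczma, 1968). For two components, our estimating equations correspond to zeros of a Mellin transform, much as spectral zeros identify a blur in Cannon (1976).

Section 2 describes the model and the exponent. Lower bounds are proved in Section 3, and matching estimators are constructed in Section 4. Section 5 treats normal components, and the last section lists what remains open.

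## 2 The model and the exponent

Let $(X_i,A^{(i)})$, $i=1,\dots,n$, be independent copies of $(X,A)$, where $A=(A_0,\dots,A_k)$ is a random probability vector with known law. Given $A$, the variable $X$ has density

$$A_0\,g(x)+\sum_{j=1}^kA_j\,T_jg(x),\qquad T_jg(x)=r_j\,g(t_j+r_jx).\tag{2.1}$$

The density $g$ and the parameter $\theta=(t_j,r_j)_{j\le k}\in\mathbb R^{2k}$ are unknown. We take all $r_j>1$, so component 0 is the widest.

The mean $EA=(p_0,\dots,p_k)$ is fixed and has positive entries. The law of $A$ may otherwise depend on $n$. We assume that the covariance matrix $V$ of $(A_1,\dots,A_k)$ has its eigenvalues in $[c_0\alpha,\alpha]$, where $c_0>0$ is fixed and $\alpha=\alpha_n\in[0,1]$. Put

$$m=1+n\alpha .$$

For instance, each individual may be genotyped with probability $\alpha$ and have $A=EA$ otherwise.

With $w_j=p_j/p_0$, the marginal density of $X$ is

$$f_{\theta,g}=p_0\,Q_\theta g,\qquad Q_\theta g=g+\sum_{j=1}^kw_jT_jg .$$

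**The parameter set.** Fix $s\ge1$ and $B>1$. Put $N=\lceil s\rceil$ and $\omega(x)=(1+x^2)^{-B/2}$. Let $\|u\|$ be the smallest $C$ such that, for all $x,y$,

$$|u^{(a)}(x)|\le C\omega(x)\quad(0\le a<N),$$
$$|u^{(N-1)}(x)-u^{(N-1)}(y)|\le C|x-y|^{s-N+1}\{\omega(x)+\omega(y)\}.$$

Fix $\theta^\circ$ and a density $g^\circ$ in the Schwartz class $\mathcal S$. For small $\eta>0$ let

$$\mathcal P(\eta)=\{(\theta,g):\ |\theta-\theta^\circ|\le\eta,\ \ g\text{ a density},\ \ \|g-g^\circ\|\le\eta\}.$$

The local minimax rate is

$$\rho_n(\eta)=\inf\Big\{\rho:\ \sup_{\mathcal P(\eta)}P(|\hat\theta-\theta|>\rho)\le\tfrac14\ \text{ for some estimator }\hat\theta\Big\}.$$

Quantities depending on $\theta$ are evaluated at $\theta^\circ$ unless we say otherwise. The letters $c,C$ denote positive constants that do not depend on $n$.

**Separation.** Put $\sigma_j(x)=t_j+r_jx$ and $\tau_j=\sigma_j^{-1}$. There is a unique nonempty compact set $K$ with $K=\bigcup_j\tau_jK$, and it depends continuously on $\theta$ (Hutchinson, 1981). We assume throughout:

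- **(S)** The sets $\tau_1K,\dots,\tau_kK$ are disjoint.

This is no restriction for two components. For three components it holds if $1/r_1+1/r_2<1$ and the fixed points of $\sigma_1,\sigma_2$ differ, since the interval between those points then has disjoint images.

Let $4\Delta$ be the least distance between the sets $\tau_jK$, with $\Delta=1$ if $k=1$. Let $O$ be the open $\Delta$-neighbourhood of $K$. The sets $\tau_jO$ are disjoint and lie in a compact subset of $O$. Hence $\sum_j1/r_j<1$, and $K$ has Lebesgue measure zero.

For a word $J=(j_1,\dots,j_l)$ in the letters $1,\dots,k$, write $|J|=l$ and

$$\tau_J=\tau_{j_l}\circ\dots\circ\tau_{j_1},\quad \sigma_J=\tau_J^{-1},\quad r_J=\prod_ar_{j_a},\quad w_J=\prod_aw_{j_a},\quad a_J=(-1)^lw_J .$$

Put $T_Ju=r_J\,u\circ\sigma_J=T_{j_l}\cdots T_{j_1}u$. The empty word corresponds to the identity. For a nonempty word, $\tau_JK\subset\tau_{j_l}K\subset K$ gives

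$$\operatorname{dist}(\sigma_Jx,K)\ge r_J\operatorname{dist}(x,\tau_{j_l}K)\ge r_J\operatorname{dist}(x,K).\tag{2.2}$$

**The exponent.** For a probability vector $\pi=(\pi_1,\dots,\pi_k)$ define

$$\kappa(\pi)=\frac{\sum\pi_j\log(1/w_j)}{\sum\pi_j\log r_j},\qquad d(\pi)=\frac{\sum\pi_j\log(1/\pi_j)}{\sum\pi_j\log r_j}.$$

Here $d(\pi)$ is the dimension of the self-similar measure on $K$ with weights $\pi$. Jensen's inequality gives $d(\pi)<1$. Put

$$\kappa_{\min}=\min_j\frac{\log(p_0/p_j)}{\log r_j}=\min_\pi\kappa(\pi),\qquad Z=\sum_jw_j^2r_j ,$$

and, when $\kappa_{\min}<s$,

$$\gamma=\max_{\pi:\ \kappa(\pi)\le s}\ \frac{s+1-\kappa(\pi)}{2s+1-d(\pi)}.\tag{2.3}$$

The ratio in (2.3) minus $1/2$ has the sign of $1+d(\pi)-2\kappa(\pi)$. This is the sign of $\sum\pi_j\log(w_j^2r_j/\pi_j)$, whose maximum is $\log Z$. When it is nonnegative, $\kappa(\pi)<1\le s$. Thus $Z\ge1$ implies $\kappa_{\min}<s$, and $\gamma-1/2$ has the sign of $Z-1$.

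## 3 Lower bounds for the parameter estimate

THEOREM 1. *Assume (S), and fix $\eta,\delta>0$. There is $c>0$ such that the following hold for large $n$.*

*(i) In all cases, $\rho_n(\eta)\ge cn^{-1/2}$.*

*(ii) If $Z\le1$ and $\kappa_{\min}<s$, then $\rho_n(\eta)\ge c\min(m^{-1/2},n^{-\gamma-\delta})$.*

*(iii) If $\kappa_{\min}>s$, then $\rho_n(\eta)\ge cm^{-1/2}$. Moreover, $\mathcal P(\eta)$ contains two points with different $\theta$ and the same marginal density.*

Proof of Theorem 1.
Let $g_*$ be a mixture of $g^\circ$ and $\omega/\int\omega$, with a small positive weight on the latter. Then $\|g_*-g^\circ\|\le\eta/2$ and $g_*\ge c\omega$, and every derivative of $g_*$ is $O(\omega)$. Write $|u|_*^2=\int u^2/\omega$ and $Q=Q_{\theta^\circ}$.

For small $\varepsilon>0$, obtain $\theta'$ from $\theta^\circ$ by replacing $t_1$ with $t_1+r_1\varepsilon$. Then

$$Q_{\theta'}g=Qg+w_1D_\varepsilon T_1g,\qquad D_\varepsilon h(x)=h(x+\varepsilon)-h(x).\tag{3.1}$$

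We compare $(\theta',g)$ with $(\theta^\circ,g+u)$, where $\int u=0$ and both $\|g-g_*\|$ and $\|u\|$ are small. After both shapes are divided by $\int g$, the two points lie in $\mathcal P(\eta)$ and all component densities exceed $c\omega$.

Corresponding components differ by at most $C(\varepsilon+|u|_*)$ in the norm $|\cdot|_*$, because $s\ge1$. Bound the Kullback–Leibler divergence by the $\chi^2$ divergence, and split $A$ into its mean and its centred part. The divergence between the two laws of the sample is then at most

$$Cn\,|Q_{\theta'}g-Q(g+u)|_*^2+Cm\,(\varepsilon^2+|u|_*^2).\tag{3.2}$$

If (3.2) is at most $1/8$, Pinsker's inequality and Le Cam's two-point argument give $\rho_n(\eta)\ge\varepsilon/2$. The choice $g=g_*$, $u=0$, $\varepsilon=cn^{-1/2}$ proves (i), and hence (ii) when $Z=1$.

The remaining cases rest on two lemmas, which are proved below.

LEMMA 1. *Uniformly in $l$, for real numbers $c_J$ and functions with $\|u_J\|\le1$,*

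$$\Big\|\sum_{|J|=l}c_JT_Ju_J\Big\|\le C\max_{|J|=l}|c_J|r_J^{s+1},\qquad\Big|\sum_{|J|=l}c_JT_Ju_J\Big|_*^2\le C\sum_{|J|=l}c_J^2r_J .$$

Write $J^-$ for the word $J$ without its last letter. A *tree* is a finite set $\mathcal V$ of words that contains the empty word and is closed under $J\mapsto J^-$. Its boundary $\partial\mathcal V$ consists of the words $J\notin\mathcal V$ with $J^-\in\mathcal V$.

LEMMA 2. *Let $\mathcal V$ be a tree, and partition $\partial\mathcal V$ into $\mathcal B_1$ and $\mathcal B_2$. Let $\ell$ be the greatest length in $\partial\mathcal V$. Let $b$ be the sum of the distinct values of $r_J$ for $J\in\partial\mathcal V\cup\{\emptyset\}$. If $\varepsilon b\le1$, there are functions $g,u$ with $\int u=0$ and*

$$\|g-g_*\|\le C\varepsilon b+C\sum_l\max_{J\in\mathcal B_1,\,|J|=l}w_Jr_J^s,$$

$$\|u\|\le C\varepsilon\ell\max_{J\in\mathcal V}w_Jr_J^{s+1},\qquad |u|_*\le C\varepsilon\sum_{l<\ell}Z^{l/2},$$

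$$|Q_{\theta'}g-Q(g+u)|_*^2\le C\varepsilon^2\ell\sum_{J\in\mathcal B_2}w_J^2r_J .$$

*Empty maxima are zero, and $C$ does not depend on the tree, the partition or $\varepsilon$.*

For (iii), let $\mathcal V$ consist of all words of length less than $\ell$, and take $\mathcal B_2$ empty. Since $\max_jw_jr_j^s<1$, we can fix $\ell$ so that $\|g-g_*\|$ is as small as required for all small $\varepsilon$. The two marginal densities are equal, and $\|u\|+|u|_*\le C\varepsilon$. Take $\varepsilon=cm^{-1/2}$ in (3.2).

For (ii) with $Z<1$, put $\gamma'=\gamma+\delta/2$ and $\varepsilon=c\min(m^{-1/2},n^{-\gamma-\delta})$. Let $\mathcal V$ consist of the words all of whose initial segments $J$ satisfy

$$w_Jr_J^s>(\log n)^{-2}\qquad\text{and}\qquad w_Jr_J^{s+1}<n^{\gamma'}.\tag{3.3}$$

Let $\mathcal B_1$ be the set of boundary words that violate the first inequality. Every word in $\mathcal V\cup\partial\mathcal V$ satisfies

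$$r_J\le Cn^{\gamma'}\log^2n,\qquad w_Jr_J^{s+1}\le Cn^{\gamma'}.$$

Thus $\ell=O(\log n)$. Call the vector of letter counts of a word its *type*. There are $O(\log^kn)$ types, and $r_J$ depends only on the type, so $\varepsilon b\to0$. Lemma 2 now gives $\|g-g_*\|\to0$, $\|u\|\to0$, $|u|_*\le C\varepsilon$, and

$$|Q_{\theta'}g-Q(g+u)|_*^2\le Cn^{-\delta}\log n\sum_{J\in\mathcal B_2}r_J^{-2s-1}.\tag{3.4}$$

Consider a type occurring in $\mathcal B_2$, with letter frequencies $\pi$ and $r_J=r$. Then $w_J=r^{-\kappa(\pi)}$. By the entropy bound for multinomial coefficients, at most $r^{d(\pi)}$ words have this type.

The second inequality in (3.3) fails, so $r^{s+1-\kappa(\pi)}\ge n^{\gamma'}$, and in particular $r\ge n^c$. The first holds, so $\kappa(\pi)\le s+o(1)$ uniformly. By compactness, the ratio in (2.3) at $\pi$ is at most $\gamma'$ for large $n$. Therefore

$$r^{2s+1-d(\pi)}\ge r^{(s+1-\kappa(\pi))/\gamma'}\ge n .$$

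Each type thus contributes at most $1/n$ to the sum in (3.4), and the first term of (3.2) tends to zero. The second is at most $1/16$ if the constant in $\varepsilon$ is small. This proves (ii). □

Proof of Lemma 1.
We first show that

$$\sum_{|J|=l}\omega(\sigma_Jx)\le C\omega(x).\tag{3.5}$$

The function $\omega$ is comparable to $F_0=(1+\operatorname{dist}(\cdot,K))^{-B}$. Let $F_l=\sum_{|J|=l}F_0\circ\sigma_J$ and $z=\sum_jr_j^{-B}<1$. By (2.2),

$$F_l(x)\le z^l\operatorname{dist}(x,K)^{-B}.$$

Also $F_l(x)=\sum_jF_{l-1}(\sigma_jx)$, and at most one of the points $\sigma_jx$ lies in $O$. Hence $\sup F_l\le\sup F_{l-1}+k\Delta^{-B}z^{l-1}$, so the $F_l$ are uniformly bounded. These two bounds give (3.5).

The first assertion follows from (3.5) and the definition of the norm. For the second, the Cauchy–Schwarz inequality and (3.5) give

$$\Big(\sum_Jc_JT_Ju_J\Big)^2\le C\omega\sum_Jc_J^2r_J^2\,\omega\circ\sigma_J .$$

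Divide by $\omega$ and integrate. □

Proof of Lemma 2.
The moving averages $M_\lambda h(x)=\int_0^1h(x+\lambda y)\,dy$ commute with one another, and

$$D_\varepsilon(r_J^{-1}T_Jh)=\varepsilon\,T_J(M_{\varepsilon r_J}h)'.\tag{3.6}$$

Let $\mathcal R$ be the set of distinct values whose sum is $b$. Put

$$h=\Big(\prod_{r\in\mathcal R}M_{\varepsilon r}\Big)T_1g_* ,$$

and let $h_r$ be the same expression with the factor $M_{\varepsilon r}$ omitted. These functions are averages of translates of $T_1g_*$ by at most $\varepsilon b$. So $\|h'\|\le C$ and $\|h_r-T_1g_*\|\le C\varepsilon b$. Define $u$ and $g$ by

$$u=\varepsilon w_1\sum_{J\in\mathcal V}a_JT_Jh',\qquad T_1g=h_1-\sum_{J\in\mathcal B_1}a_Jr_J^{-1}T_Jh_{r_J}.$$

Clearly $\int u=0$. Telescoping over the tree gives the first identity below, and (3.6) gives the second:

$$Qu=\varepsilon w_1\Big(h'-\sum_{J\in\partial\mathcal V}a_JT_Jh'\Big),\qquad D_\varepsilon T_1g=\varepsilon\Big(h'-\sum_{J\in\mathcal B_1}a_JT_Jh'\Big).$$

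By (3.1), the words of $\mathcal B_1$ cancel exactly:

$$Q_{\theta'}g-Q(g+u)=\varepsilon w_1\sum_{J\in\mathcal B_2}a_JT_Jh'.$$

All four bounds follow by applying Lemma 1 to each length and summing. The first also uses the boundedness of $T_1^{-1}$. □

## 4 Estimators attaining the bounds

Two further assumptions are needed.

- **(T)** $B>4\beta+s+1$ for some $\beta\ge1$ with $\sum_jw_jr_j^{-\beta}<1$.
- **(N)** For $v\in\mathbb R^{2k}$, let $e_v$ be the derivative of $\theta\mapsto Q_\theta g^\circ$ at $\theta^\circ$ in the direction $v$. If $v\ne0$, the equation $Qu=e_v$ has no solution $u\in\mathcal S$.

Condition (T) holds for all large $B$. Condition (N) says that no change of $\theta$ is imitated to first order by an infinitely smooth change of shape.

THEOREM 2. *Assume (S), (T) and (N), and fix $\delta>0$. For all sufficiently small $\eta$, the following hold for large $n$.*

*(i) If $Z>1$, then $\rho_n(\eta)\le Cn^{-1/2}$.*

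*(ii) If $Z\le1$ and $\kappa_{\min}<s$, then $\rho_n(\eta)\le Cn^{-\gamma+\delta}$.*

*(iii) In all cases, and without (N), $\rho_n(\eta)\le Cm^{-1/2}$.*

*The estimators in (i) and (ii) do not use the markers.*

Under these assumptions, Theorems 1 and 2 give the following rates.

| Region | Local minimax rate |
|---|---|
| $Z>1$ | $n^{-1/2}$ |
| $Z\le1$ and $\kappa_{\min}<s$ | $\min(m^{-1/2},n^{-\gamma})$, up to any $\delta>0$ in $\gamma$ |
| $\kappa_{\min}>s$ | $m^{-1/2}$ |

Proof of Theorem 2.
For (iii) we use least squares weights, as in Maiboroda and Sugakova (2012). Let $\tilde A=(A_1,\dots,A_k)$, and let $\mathbf e_j$ be its value when the genotype is known to be $j$. Put

$$W_j=1+(\mathbf e_j-E\tilde A)^TV^{-1}(\tilde A-E\tilde A).$$

Since (2.1) is affine in $\tilde A$, the mean of $W_jX^a$ is the $a$th moment of component $j$. For $a=1,2$ its variance is at most $C/\alpha$, because $B>5$. The first two moments of each component are therefore estimated at the rate $(n\alpha)^{-1/2}$. The component variances are bounded away from zero, so $\theta$ is a smooth function of these moments. This proves (iii) when $n\alpha$ exceeds a large constant. Otherwise the claim is trivial.

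We turn to (i) and (ii). Choose a rational $\pi$ with $\kappa=\kappa(\pi)<s$ that nearly attains (2.3), and put $R=\prod_jr_j^{\pi_j}$. Let $\mathcal W$ be the set of words of length $q$ with letter frequencies $\pi$, and define $d$ by $\#\mathcal W=R^{qd}$. Then $d\le d(\pi)$, and $d\to d(\pi)$ as $q\to\infty$ through the possible lengths. We may thus fix $\pi$ and $q$ so that

$$\gamma_1=\frac{s+1-\kappa}{2s+1-d}$$

exceeds $1/2$ in case (i), and lies in $(\gamma-\delta/2,1/2]$ in case (ii).

Concatenate independent uniform elements of $\mathcal W$, and let $\mu(J)$ be the probability that the resulting sequence begins with $J$. If $|J|=l$ and $\mu(J)>0$, then at $\theta^\circ$

$$r_J\asymp R^l,\qquad w_J\asymp R^{-\kappa l},\qquad\mu(J)\le CR^{-dl}.\tag{4.1}$$

Call $\phi$ *admissible* if $\phi=\chi^{(N)}$, where $\chi$ is $C^\infty$ and supported in a compact interval $E\subset O\setminus K$. Write $I\perp J$ if the words $I,J$ do not end in the same letter, which includes the case where either is empty. With the maps now evaluated at a variable parameter $\vartheta$, define

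$$\phi_J=a_J^{-1}\phi\circ\sigma_J,\qquad\Psi_J=\sum_{I\perp J}a_I\,\phi_J\circ\tau_I,$$

$$\phi_\vartheta^{[l]}=\sum_{|J|=l}\mu(J)\phi_J,\qquad\psi_\vartheta^{[l]}=\sum_{|J|=l}\mu(J)\Psi_J .$$

LEMMA 3. *Fix an admissible $\phi$ and $\zeta>0$. For $\vartheta$ in a small ball around $\theta^\circ$, the sums above are locally finite. Uniformly in $l$ and $\vartheta$, every $\vartheta$-derivative $\partial^a$ of order $a\le2$ satisfies*

$$\Big(\int(\partial^a\psi_\vartheta^{[l]})^2\omega\Big)^{1/2}\le CR^{l(a+\kappa-(1+d)/2+\zeta)},\tag{4.2}$$

$$|\partial^a\psi_\vartheta^{[l]}(x)|\le C(1+|x|)^\beta R^{l(a+\kappa-d+\zeta)},\tag{4.3}$$

$$\Big|\int u\,\partial^a\psi_\vartheta^{[l]}\Big|+\Big|\int u\,\partial^a\phi_\vartheta^{[l]}\Big|\le C\|u\|R^{l(a+\kappa-s-1+\zeta)}.\tag{4.4}$$

*Moreover, for every $L$ and every $g$ of finite norm,*

$$\sum_{l=0}^L\int\psi_\vartheta^{[l]}\,Q_\vartheta g=\int\phi_\vartheta^{[L]}g .\tag{4.5}$$

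We always take $\zeta<s-\kappa$. By (4.4), the row vector

$$\Gamma(\phi)=\sum_{l\ge0}\int f_{\theta^\circ,g^\circ}\,\nabla_\vartheta\psi_\vartheta^{[l]}\big|_{\vartheta=\theta^\circ}$$

is then well defined.

LEMMA 4. *There are $2k$ admissible functions whose vectors $\Gamma(\phi)$ form an invertible matrix $\Gamma$.*

Fix these functions. Let $L$ be the largest integer with $R^{L(2s+1-d)}\le n$, and let $\psi_\vartheta$ be the vector of the $2k$ sums $\sum_{l\le L}\psi_\vartheta^{[l]}$. Define

$$\hat\Lambda(\vartheta)=\frac1n\sum_{i=1}^n\psi_\vartheta(X_i),\qquad\hat\theta\in\underset{|\vartheta-\theta^\circ|\le\eta}{\operatorname{Argmin}}\ |\hat\Lambda(\vartheta)| .$$

All bounds below are uniform over $(\theta,g)\in\mathcal P(\eta)$.

At the true value $\theta$, (4.5) and (4.4) bound the mean of $\hat\Lambda(\theta)$, and (4.2) bounds its standard deviation. Thus

$$E|\hat\Lambda(\theta)|\le CR^{L(\kappa-s-1+\zeta)}+Cn^{-1/2}\sum_{l\le L}R^{l(\kappa-(1+d)/2+\zeta)}.\tag{4.6}$$

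In case (i), $\kappa<(1+d)/2$, and (4.6) is $O(n^{-1/2})$ for small $\zeta$. In case (ii), $\kappa\ge(1+d)/2$, and (4.6) is $O(n^{-\gamma_1+\zeta})$. This is $O(n^{-\gamma+\delta})$ for $\zeta<\delta/2$.

Next we show that $\nabla\hat\Lambda-E\nabla\hat\Lambda\to0$ in probability, uniformly in $\vartheta$. By (4.2) and $\kappa+\zeta<s$, we have $E|\nabla\psi_\vartheta(X)|^2\le Cn^{1-c}$.

By (T), the event $(1+|X|)^\beta>n^{1/4}$ has probability $o(1/n)$. Setting $\nabla\psi_\vartheta(X)$ to zero on this event therefore changes no summand, with probability tending to one. By the Cauchy–Schwarz inequality, it changes the mean by $o(1)$.

Since $s\ge1$, we have $1+\kappa-d+\zeta\le\frac23(2s+1-d)$. So by (4.3) the truncated summands are $O(n^{11/12}\log n)$. For fixed $\vartheta$, Bernstein's inequality bounds the probability of a deviation of any fixed size by $C\exp(-cn^c)$. Again by (4.3), the truncated summands have Lipschitz constants in $\vartheta$ that are polynomial in $n$. A union bound over a grid of polynomial size gives the uniform convergence.

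By (4.4), the series $\sum_l\int f_{\theta^\circ,g^\circ}\nabla\psi_\vartheta^{[l]}$ converges uniformly, so it is continuous in $\vartheta$. Also $\|f_{\theta,g}-f_{\theta^\circ,g^\circ}\|\le C\eta$. Another use of (4.4) shows that $E\nabla\hat\Lambda(\vartheta)$ is as close to $\Gamma$ as we wish when $\eta$ is small and $n$ is large.

The ball is convex and $\Gamma$ is invertible. Hence, with probability tending to one,

$$c|\hat\theta-\theta|\le|\hat\Lambda(\hat\theta)-\hat\Lambda(\theta)|\le2|\hat\Lambda(\theta)| .$$

Markov's inequality and (4.6) complete the proof. □

Proof of Lemma 3.
In this proof $K$ and $O$ are evaluated at $\vartheta$, with $\Delta$ fixed. On a small ball, the sets $\tau_jK$ remain $3\Delta$ apart, and $E$ remains in $O$ at a distance at least $c$ from $K$. By (T) we may also assume that

$$\sum_I(1+|I|)^2w_Ir_I^{-\beta}\le C.\tag{4.7}$$

The function $\phi\circ\sigma_J\circ\tau_I$ is supported in the interval $E_{IJ}=\sigma_I\tau_JE$, whose length is at most $Cr_I/r_J$. For fixed $I$ and $l$, the intervals with $|J|=l$ are disjoint. Furthermore,

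$$1+|x|\ge cr_I\qquad\text{for }x\in E_{IJ},\ I\perp J.\tag{4.8}$$

This is trivial if $I$ is empty. If $J$ is empty, it follows from (2.2) because $E$ avoids $K$. Otherwise it follows from (2.2) because $\tau_jO$ is at least $\Delta$ away from $\tau_iK$ for $i\ne j$. Local finiteness follows from (4.8).

We have

$$\sigma_J\tau_I(x)=r_J\{x/r_I+\tau_I(0)-\tau_J(0)\}.$$

The numbers $\tau_I(0)$ and their first two $\vartheta$-derivatives are bounded uniformly in $I$, being sums of geometrically decreasing terms. On $E_{IJ}$ the ratio $x/r_I$ is bounded. Hence

$$|\partial^a(\phi\circ\sigma_J\circ\tau_I)|\le C(1+|I|+|J|)^ar_J^a.\tag{4.9}$$

By shrinking the ball, we absorb into $R^{\zeta l}$ both the powers of $1+l$ and the effect of $\vartheta\neq\theta^\circ$ on (4.1).

Now fix $I$ and consider its contribution to $\partial^a\psi_\vartheta^{[l]}$. By disjointness, (4.8) and (4.9), its $L^2(\omega)$ norm is at most

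$$C(1+|I|+l)^aw_Ir_I^{(1-B)/2}\Big(\sum_{|J|=l}\mu(J)^2w_J^{-2}r_J^{2a-1}\Big)^{1/2}.$$

Its absolute value at $x$ is at most

$$C(1+|I|+l)^aw_Ir_I^{-\beta}(1+|x|)^\beta\max_{|J|=l}\mu(J)w_J^{-1}r_J^a .$$

Use (4.1) and $\sum_{|J|=l}\mu(J)=1$, and sum over $I$ with (4.7). This gives (4.2) and (4.3).

The function $\phi\circ\sigma_J\circ\tau_I$ is orthogonal to polynomials of degree less than $N$ for every $\vartheta$, and hence so are its $\vartheta$-derivatives. On $E_{IJ}$, the function $u$ differs from such a polynomial by at most $C\|u\|r_I^{-B}(r_I/r_J)^s$. The contribution of $I$ to the first integral in (4.4) is therefore at most

$$C\|u\|(1+|I|+l)^aw_Ir_I^{s+1-B}\sum_{|J|=l}\mu(J)w_J^{-1}r_J^{a-s-1}.$$

Summing over $I$ proves (4.4), since the second integral is the term $I=\emptyset$.

Finally, the adjoint of $Q_\vartheta$ is $Q^*\psi=\psi+\sum_jw_j\psi\circ\tau_j$. Composition with $\tau_j$ puts the letter $j$ in front of $I$. This preserves $I\perp J$ unless $I$ is empty and $j$ is the last letter of $J$. In that case $w_j\phi_J\circ\tau_j=-\phi_{J^-}$. All the other new terms cancel with terms of $\Psi_J$, so

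$$Q^*\Psi_\emptyset=\phi,\qquad Q^*\Psi_J=\phi_J-\phi_{J^-}.$$

Averaging with $\mu$ and summing over $l\le L$ gives (4.5). □

Proof of Lemma 4.
It is enough to show that if $\Gamma(\phi)v=0$ for every admissible $\phi$, then $v=0$. Differentiate (4.5) with $g=g^\circ$ in the direction $v$, and let $L\to\infty$. The right side tends to zero by (4.4). Hence

$$\sum_J\mu(J)\int\Psi_J\,e_v=0\qquad\text{for every admissible }\phi.\tag{4.10}$$

Put $u=\sum_Ia_IT_Ie_v$ on $\mathbb R\setminus K$. Since $e_v\in\mathcal S$, (2.2) shows that $u$ is $C^\infty$ there, and that it decreases rapidly at infinity together with all its derivatives. It satisfies $Qu=e_v$ off $K$.

Let $u_j$ be the same series restricted to the words that do not end in $j$. By (2.2) and separation, $u_j$ is $C^\infty$ with bounded derivatives on the whole of $\tau_jO$. Let $j(J)$ be the last letter of a nonempty word $J$. Then

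$$\int\Psi_\emptyset e_v=\int\phi u,\qquad\int\Psi_Je_v=\frac1{a_Jr_J}\int\phi(y)\,u_{j(J)}(\tau_Jy)\,dy .$$

Insert $\phi=\chi^{(N)}$ in (4.10) and integrate by parts. Since $\chi$ is arbitrary,

$$u^{(N)}(y)=-\sum_{J\ne\emptyset}\frac{\mu(J)}{a_Jr_J^{N+1}}\,u_{j(J)}^{(N)}(\tau_Jy),\qquad y\in O\setminus K.$$

By (4.1) and $\kappa<N+1$, the right side converges with all its derivatives uniformly on $O$. So $u^{(N)}$ extends to a function $U\in\mathcal S$. As $K$ has empty interior,

$$U+\sum_jw_jr_j^NT_jU=e_v^{(N)}\qquad\text{on }\mathbb R.$$

Integrate this equation against $x^a$ for $a=0,\dots,N-1$ in turn. By induction,

$$\Big(1+\sum_jw_jr_j^{N-a}\Big)\int x^aU(x)\,dx=0 .$$

These moments of $U$ vanish, so $U=\tilde u^{(N)}$ for some $\tilde u\in\mathcal S$. The function $Q\tilde u-e_v$ is a polynomial in $\mathcal S$, hence zero. Condition (N) now gives $v=0$. □

## 5 Normal components

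We now verify (N) in the case of most interest in genetics.

THEOREM 3. *Assume (S), and suppose that the largest $r_j$ is attained for only one $j$. Then every normal density $g^\circ$ satisfies (N). If $g\in\mathcal S$ is any density and $\varphi$ is a normal density, then $(1-t)g+t\varphi$ satisfies (N) for all but finitely many $t\in[0,1]$.*

For two normal components with unequal variances, Theorems 1 and 2 therefore apply as soon as $B$ is large. Let $r>1$ be the ratio of the standard deviations, and put $\kappa=\log(p_0/p_1)/\log r$.

- If $\kappa<1/2$, the rate is $n^{-1/2}$ however weak the markers are. This covers a backcross, where $p_0=p_1$.
- If $1/2\le\kappa<s$, the exponent is $\gamma=(s+1-\kappa)/(2s+1)$.
- If $\kappa>s$, no amount of ungenotyped data improves on the rate $m^{-1/2}$.

In the example of Section 1, $(r_1,r_2)=(2,4)$ and $w_j=r_j^{-2}$, and general position means that the two fixed points differ. Here $\kappa(\pi)=2$ for all $\pi$. The maximum of $d(\pi)$ solves $2^{-d}+4^{-d}=1$, and (2.3) with $s=3$ gives the stated exponent.

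Proof of Theorem 3.
Let $g^\circ(x)$ be proportional to $\exp\{-b(x-x_0)^2\}$, and suppose that $Qu=e_v$ with $u\in\mathcal S$. We can write $e_v=\sum_jT_j(P_jg^\circ)$, where the $P_j$ are polynomials of degree at most two. They all vanish only if $v=0$.

Take Fourier transforms in $Qu=e_v$ and isolate the term with the largest $r_j$. For $S(t)=\sup_{|\xi|\ge t}|\hat u(\xi)|$ and some $\lambda>1$, this gives

$$S(t)\le Ce^{-ct^2}+CS(\lambda t).$$

Since $S$ decreases faster than every power, iteration gives $S(t)\le Ce^{-ct^2}$. Thus $u$ extends to an entire function with $|u(z)|\le Ce^{C|z|^2}$.

On the other hand, iterating $u=e_v-\sum_jw_jT_ju$ and using (2.2) gives

$$u=\sum_{J\ne\emptyset}T_J(P_Jg^\circ)\qquad\text{on }\mathbb R\setminus K,$$

where $P_J=(a_J/a_{j_1})P_{j_1}$. Fix a large $r$, and let $r_+$ be the least value of $r_J$ above $r$. Put

$$F=u-\sum_{J\neq\emptyset,\ r_J\le r}T_J(P_Jg^\circ).$$

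For every $\epsilon>0$,

$$|F(z)|\le C_\epsilon e^{(br^2+\epsilon)|z|^2}\quad(z\in\mathbb C),\qquad|F(x)|\le C_\epsilon e^{-(br_+^2-\epsilon)x^2}\quad(x\ge0).$$

Choose $b'$ with $br^2<b'<br_+^2$. The function $e^{b'z}F(\sqrt z)$ is holomorphic and of exponential type in the upper half-plane, and continuous on its closure. It decays exponentially at both ends of the real axis. By Carlson's theorem (Titchmarsh, 1939, §5.8), any such function is zero.

So $F=0$ for every large $r$. Consequently the terms $T_J(P_Jg^\circ)$ with any given large value of $r_J$ sum to zero. By (S), distinct words give distinct maps $\sigma_J$, and hence distinct normal densities. Nonzero polynomial multiples of distinct normal densities are linearly independent. Thus $P_J=0$ for all long words, so every $P_j=0$ and $v=0$.

For the last assertion, (N) says that the linear map $v\mapsto e_v$ into $\mathcal S/Q\mathcal S$ is injective. This map is affine in $t$ and injective at $t=1$. One of its minors of order $2k$ is therefore a nonzero polynomial in $t$. □

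## 6 Discussion

Under our assumptions, the requirement of highly informative markers can be dropped locally when $Z>1$. When $Z<1$ and $\kappa_{\min}\ne s$, it cannot: by Theorem 1, the rate $n^{-1/2}$ then requires $m$ to be of the order of $n$.

The transition at $\kappa_{\min}=s$ is discontinuous. Taking $\pi$ concentrated on one letter in (2.3) shows that $\gamma>1/(2s+1)$ whenever $\kappa_{\min}<s$. Just beyond this threshold, $\theta$ is not even identifiable without markers. The cause is the exact cancellation in Lemma 2, which is available because a location parameter is unknown.

The results are local. The estimator of Section 4 is tuned to a fixed neighbourhood, and we have not evaluated the constants, which may be large when the $r_j$ are near 1. We have not found logarithmic factors in the middle region. Nor have we treated the case $\kappa_{\min}=s$, ties for the widest component (in particular pure shifts), reflections, or dependence between relatives.

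The main open problem is to remove (S) when there are three or more components. Suppose that the proportions are $1:2:1$, the heterozygote is the widest component, and $r_1=r_2<2$. The sum $\sum_{|J|=l}w_JT_Ju$ is then a rescaled copy of $u$ convolved with a partial Bernoulli convolution. The smoothness of Bernoulli convolutions depends on arithmetic properties of the ratio (Peres, Schlag and Solomyak, 2000), so the answer without separation may be of a different kind.

## REFERENCES

Bordes L., Mottelet S. and Vandekerkhove P. (2006). Semiparametric estimation of a two-component mixture model. *Ann. Statist.* **34**, 1204-1232.

Butucea C. and Vandekerkhove P. (2014). Semiparametric mixtures of symmetric distributions. *Scand. J. Statist.* **41**, 227-239.

Cannon M. (1976). Blind deconvolution of spatially invariant image blurs with phase. *IEEE Trans. Acoust. Speech Signal Process.* **24**, 58-63.

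Cawley R. and Mauldin R.D. (1992). Multifractal decompositions of Moran fractals. *Adv. Math.* **92**, 196-236.

Hunter D.R., Wang S. and Hettmansperger T.P. (2007). Inference for mixtures of symmetric distributions. *Ann. Statist.* **35**, 224-251.

Hutchinson J.E. (1981). Fractals and self similarity. *Indiana Univ. Math. J.* **30**, 713-747.

Jaffard S. (1997). Multifractal formalism for functions, part II: self-similar functions. *SIAM J. Math. Anal.* **28**, 971-998.

Kuczma M. (1968). *Functional equations in a single variable.* PWN, Warsaw.

Li P., Liu Y. and Qin J. (2017). Semiparametric inference in a genetic mixture model. *J. Amer. Statist. Assoc.* **112**, 1250-1260.

Ma Y. and Wang Y. (2012). Efficient distribution estimation for data with unobserved sub-population identifiers. *Electron. J. Statist.* **6**, 710-737.

Maiboroda R. and Sugakova O. (2012). Statistics of mixtures with varying concentrations with application to DNA microarray data analysis. *J. Nonparametr. Statist.* **24**, 201-215.

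Peres Y., Schlag W. and Solomyak B. (2000). Sixty years of Bernoulli convolutions. *In* Fractal geometry and stochastics II, 39-65. Birkhäuser, Basel.

San Cristobal-Gaudy M. and Gijbels I. A semiparametric mixture model with application in genetics. Manuscript, Institut de Statistique, Université Catholique de Louvain.

Titchmarsh E.C. (1939). *The theory of functions*, 2nd ed. Oxford University Press.

Xiang S., Yao W. and Yang G. (2019). An overview of semiparametric extensions of finite mixture models. *Statist. Sci.* **34**, 391-404.

Zou F., Fine J.P. and Yandell B.S. (2002). On empirical likelihood for a semiparametric mixture model. *Biometrika* **89**, 61-75.
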